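# The Computational Price of Approximate Justified Representation in Comment Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that ranks comments wants its list to score well on a measure such as civility, and also to represent large groups of like-minded users. Revel et al. (2025) formalize this as maximizing an additive score subject to *justified representation* (JR). We determine how much of the optimal score an efficient algorithm can guarantee when it may relax the JR group size by a constant factor $\alpha>1$, but is compared with the best exactly JR solution. For selecting a set of comments, the threshold is the root $\beta$ of $\alpha(1-\beta)e^{\beta(1-1/\alpha)}=1$. For rankings in which position $t$ has weight $t^{-s}$, it is $\beta^{1-s}$ when $0\le s<1$, and there is a randomized approximation scheme when $s\ge1$. Our ranking algorithm allows JR to be imposed on any set of prefixes. The matching hardness results assume $\mathrm{NP}\ne\mathrm{RP}$. They hold for all $\alpha>1$ when JR is imposed on the whole list, and for $\alpha\le2$ when it is imposed on every prefix. They apply to engagement and diverse approval, even on instances where JR costs nothing.

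## 1. Introduction

The comments at the top of a discussion shape what its readers take the public to think. Sorting by quality can improve the conversation, but it can also remove whole viewpoints from sight. Revel et al. (2025) therefore propose maximizing a quality score subject to JR (Aziz et al., 2017). They study the *price of JR*, the ratio of the unconstrained optimum to the constrained one, and prove that it is close to one when users form a few clusters.

A low price means that a good representative list exists. Can the platform find it? The optimization problem is NP-hard, so Revel et al. use GreedyCC, which spends some slots on representation and the rest on the score. This approach does not look for comments that serve both purposes. It also produces only a set, and they leave open how to combine a score with representation in a ranking.

With exact JR, no constant approximation is possible even for engagement, unless $\mathrm P=\mathrm{NP}$ (Elkind et al., 2022). We therefore allow the usual relaxation: with $n$ users and $k$ slots, the algorithm must represent cohesive groups of size $\alpha n/k$, for a fixed $\alpha>1$. It is still measured against the best solution that satisfies JR exactly. Our contributions are as follows.

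1. **An optimal algorithm for sets.** For every approval profile and every nonnegative additive score, a deterministic polynomial-time algorithm obtains a $\beta(\alpha)-4/k$ fraction of the optimum (§4).
2. **Matching hardness.** Obtaining $\beta(\alpha)+\varepsilon$ is NP-hard, for classifier scores, engagement and maximin diverse approval alike. This remains true when the price of JR is exactly one (§4).
3. **The threshold for rankings.** With position weights $t^{-s}$ and $0\le s\le1$, a randomized algorithm obtains $\beta(\alpha)^{1-s}-\varepsilon$, with JR imposed on any chosen prefixes. Unless $\mathrm{NP}=\mathrm{RP}$, this is optimal when JR is imposed on the whole list, and for $\alpha\le2$ also when it is imposed on every prefix (§5).

The third result contains a sharp transition. As $\alpha$ decreases to $1$, the best achievable ratio tends to $0$ if $s<1$, but stays equal to $1$ if $s\ge1$.

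## 2. Related work

Bredereck et al. (2019) show that maximizing engagement subject to JR is NP-hard. Elkind et al. (2022) strengthen this to inapproximability within $k^{1/2-\varepsilon}$ and give an $O(\sqrt k)$-approximation. These results, which are the closest to ours, concern exact JR and unordered sets. Relaxing the group size is standard (e.g., Halpern et al., 2023). Under this relaxation, stopping the first stage of GreedyCC at gain $\alpha n/k$ leaves at least $(1-1/\alpha)k$ slots free, which gives the ratio $1-1/\alpha$. We know of no better earlier guarantee for general scores, and of no matching hardness result.

Boehmer et al. (2026) also study exogenous quality scores. They retain $3/4$ of the maximum quality under different axioms, in which a group's entitlement shrinks with the quality of its candidates. In our setting entitlements do not depend on the score. Chen et al. (2019) use linear programming to optimize a clustering objective subject to approximate proportionality.

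Skowron et al. (2017) introduce proportional rankings, and Becker and Frank (2026) study whether JR at every prefix is compatible with Pareto optimality. Neither approximates an exogenous score. Celis et al. (2018) optimize rankings under quotas on predefined groups of items.

Our proofs use several known tools:

- pipage rounding (Ageev and Sviridenko, 2004) and backward scheduling (Lawler, 1973);
- enumerating the top positions and rounding a linear program for the rest, as in diversified search (Bansal et al., 2010; Abboud et al., 2022);
- hard coverage instances (Feige, 1998; Feige et al., 2004) and hard rainbow-colorable hypergraphs (Guruswami and Lee, 2018), whose required versions we prove from label cover.

The new ingredients are an exponential weighting of users that pays for JR violations, a product construction showing that this weighting is optimal, and a scheduling argument that yields the exponent $1-s$.

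## 3. Problem Setting

### 3.1 Model

There are users $[n]$ and comments $[m]$. User $u$ approves the comments in $A_u$, and $N_c$ is the set of users who approve comment $c$. A *ranking* is a list $\sigma=(\sigma_1,\dots,\sigma_k)$ of $k\le m$ distinct comments. We write $\sigma[t]$ for the set of its first $t$ comments.

### 3.2 Scoring Rule

Each comment has a score $f(c)\ge0$. Revel et al. consider three examples. A *classifier* may assign arbitrary scores. *Engagement* is $f(c)=|N_c|$. *Maximin diverse approval* is $f(c)=\min_g|N_c\cap G_g|/|G_g|$ for a given partition of the users into groups $G_g$.

Given position weights $w_1\ge\dots\ge w_k\ge0$, the value of a ranking is
$$V(\sigma)=\sum_{t=1}^k w_t f(\sigma_t).$$

**Definition 1 (Decay).** For $s\in[0,1]$, the weights are *$s$-decaying* if $t^sw_t$ is nonincreasing.

All weights are $0$-decaying, including the weights $1/\log_2(1+t)$ of discounted cumulative gain (DCG). Scores and $\alpha$ are rational. Our algorithms use the weights only in objective functions, so rational approximations of the weights suffice.

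### 3.3 Justified Representation

A set $S$ *represents* user $u$ if $A_u\cap S\ne\emptyset$.

**Definition 2 (Approximate JR).** A set $S$ is *$q$-justifying* if every comment has fewer than $q$ approvers who are not represented by $S$. A set of $t$ comments satisfies *$\alpha$-JR* if it is $\alpha n/t$-justifying. A ranking satisfies $\alpha$-JR on a set of *checkpoints* $D\subseteq[k]$ if $\sigma[t]$ satisfies $\alpha$-JR for all $t\in D$. JR means $1$-JR.

The set problem of Revel et al. is the case $D=\{k\}$ and $w_t=1$. Taking $D=[k]$ protects groups wherever a reader stops.

The *greedy order* lists the comments by repeatedly choosing one that represents the most new users. Its gains $g_1\ge g_2\ge\cdots$ sum to at most $n$. Let $J(t)$ be the set of comments with gain at least $n/t$. Then $|J(t)|\le t$, and $J(t)$ is $n/t$-justifying. Hence every prefix of the greedy order satisfies JR.

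### 3.4 The Computational Price of Justified Representation

Let $\mathrm{OPT}$ be the largest value of a ranking that satisfies JR on $D$.

**Definition 3 (Computational price).** An algorithm has *ratio $\rho$ at slack $\alpha$* if it always returns a ranking that satisfies $\alpha$-JR on $D$ and has value at least $\rho\cdot\mathrm{OPT}$. The *computational price* is the reciprocal of the supremum of the ratios achievable in expected polynomial time.

For $\alpha>1$ and $b\ge0$, define
$$\theta(b)=\frac1\alpha\,e^{-b(1-1/\alpha)}.$$
The function $b+\theta(b)$ has derivative at least $1-\frac1\alpha(1-\frac1\alpha)\ge\frac34$. It is below $1$ at $b=0$ and above $1$ at $b=1$. So there is a unique $\beta=\beta(\alpha)\in(0,1)$ with
$$\beta+\theta(\beta)=1. \tag{1}$$

| $\alpha$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $1-1/\alpha$ | 0.091 | 0.333 | 0.500 | 0.667 | 0.800 |
| $\beta(\alpha)$ | 0.099 | 0.421 | 0.636 | 0.805 | 0.903 |

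## 4. The Computational Price of JR for Sets

We begin with the set problem. Proofs appear in Appendix A.

**Theorem 1.** *For every $\alpha>1$, there is a deterministic polynomial-time algorithm for the set problem with ratio $\beta(\alpha)-4/k$ at slack $\alpha$.*

The algorithm solves a linear relaxation, in which user $u$ is represented to an extent $y_u\in[0,1]$. It rounds a $b$ fraction of the solution and then repairs the remaining violations one at a time.

To count the repairs, give user $u$ the weight $e^{by_u}$. Independent rounding would leave her unrepresented with probability at most $e^{-by_u}$, so the expected unrepresented weight is at most $n$. A violating group has average $y_u$ at least $1-1/\alpha$, so each repair removes weight at least $n/(k\theta(b))$. About $bk+\theta(b)k$ slots therefore suffice, which explains (1).

This simple accounting turns out to be the best possible.

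**Theorem 2.** *Fix $\alpha>1$ and $\varepsilon\in(0,1)$. Consider instances whose comments are either* high *or* low, *where all high comments have the same positive score and each low comment has at most $\varepsilon$ times that score. It is NP-hard to distinguish the following cases.*

- **Yes:** *Some ranking of $k$ high comments satisfies JR on $\{k\}$. If $\alpha\le2$, it satisfies JR on $[k]$.*
- **No:** *Every set of $k$ comments that satisfies $\alpha$-JR contains at most $(\beta(\alpha)+\varepsilon)k$ high comments.*

*This holds for a $0/1$ classifier, for engagement, and for maximin diverse approval with two groups. Moreover, $k$ may be required to exceed any constant.*

In the Yes case, a JR solution attains the unconstrained optimum. Thus a price of JR equal to one gives an efficient platform no worst-case advantage.

Together the theorems also show how much can be gained over GreedyCC. As $\alpha\to1$, we have $\beta=(1+o(1))(1-1/\alpha)$, so its guarantee is optimal to first order. As $\alpha\to\infty$, we have $1-\beta=(1+o(1))/(e\alpha)$, so the optimal loss is smaller than $1/\alpha$ by a factor of $e$.

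## 5. The Computational Price of JR for Rankings

In a ranking, a comment chosen for one checkpoint occupies a slot at all later checkpoints. One might expect these costs to accumulate. In fact the ratio $\beta$ survives any number of checkpoints, and it improves when attention decays.

**Theorem 3.** *Fix $\alpha>1$, $s\in[0,1]$ and $\varepsilon>0$. There is a randomized algorithm with expected polynomial running time that has ratio $\beta(\alpha)^{1-s}-\varepsilon$ at slack $\alpha$, for all $s$-decaying weights and all sets of checkpoints.*

The user weights from Section 4 now form supermartingales along the ranking. It follows that the depths $t_1,t_2,\dots$ at which repairs are needed satisfy $\mathbb E\sum_i1/t_i\le\theta(b)$, so all checkpoints share one budget.

The extreme case spends this budget at a single depth. Above that depth, the algorithm keeps only a $b$ fraction of the fractional solution, but it can move the retained comments from position $t$ up to position $bt$. The net factor is $b\cdot b^{-s}$.

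The first positions are too few for probabilistic estimates, so we enumerate them. The next observation supplies a depth at which we can pass cheaply from enumeration to rounding.

**Proposition 1.** *For every profile and all positive integers $T_1,T_2,\dots$ with $T_{j+1}\ge2T_j$, we have $\sum_j|J(T_j)|/T_j\le2$.*

In words, the fractions of slots that GreedyCC reserves at list lengths $1,2,4,\dots$ sum to at most two, whether or not the users are clustered.

Combining the algorithm with Theorem 2 gives our main conclusion.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let either $D=\{k\}$ and $\alpha>1$, or $D=[k]$ and $1<\alpha\le2$. For the weights $w_t=t^{-s}$, the computational price at slack $\alpha$ is*
$$\beta(\alpha)^{-(1-s)}\ \text{ if }0\le s<1,\qquad\qquad 1\ \text{ if }s\ge1.$$
*For DCG weights it is $1/\beta(\alpha)$. The same values hold if the score is restricted to engagement, or to maximin diverse approval with two groups.*

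## 6. Discussion

The existence of cheap representation and the ability to find it are separate matters. For sets and DCG rankings, a small relaxation of JR lets an efficient algorithm guarantee only a small fraction of the optimal score. If attention falls as fast as $1/t$, any fixed relaxation lets it guarantee almost all of that score.

**Limitations.** These are worst-case results with fully known approvals, and we report no experiments. The term $4/k$ in Theorem 1 matters for short lists. The algorithm of Theorem 3 enumerates a very large constant number of positions and is not practical as stated.

**Future work.** For $D=[k]$, $\alpha>2$ and $s<1$, we prove the algorithmic guarantee but no matching hardness. Stronger axioms also remain open. For $\alpha<2$, the Yes solution in Theorem 2 can be taken to satisfy EJR+ as a set (Appendix A.2), so the hardness result for sets extends to that axiom. Our algorithms guarantee only $\alpha$-JR.

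## A. Proofs

### A.1 Proof of Theorem 1

Both algorithms rely on the following lemma.

**Lemma 1.** *Let $y\in[0,1]^n$ satisfy $\sum_{u\in N_c}(1-y_u)\le n/t$, and let $G\subseteq N_c$ have at least $\alpha n/t$ members. Then $\sum_{u\in G}e^{by_u}\ge n/(t\theta(b))$ for all $b\ge0$.*

*Proof.* The average of $1-y_u$ over $G$ is at most $1/\alpha$. By Jensen's inequality, the sum is at least $|G|e^{b(1-1/\alpha)}\ge n/(t\theta(b))$. ∎

*Proof of Theorem 1.* If $\beta k\le4$, return the first $k$ comments of the greedy order. Otherwise choose an integer $j\in[\beta k-4,\ \beta k-8/3]$ and put $b=j/k$. The derivative bound in Section 3.4 gives
$$b+\theta(b)\le1-2/k. \tag{2}$$

**Relaxation.** Maximize $\sum_cf(c)x_c$ over $x\in[0,1]^m$ and $y\in[0,1]^n$ subject to
$$\sum_cx_c=k,\qquad y_u\le\sum_{c\in A_u}x_c\ \ \forall u,\qquad\sum_{u\in N_c}(1-y_u)\le\frac nk\ \ \forall c.$$
Every JR set gives a feasible solution, so the optimum is at least $\mathrm{OPT}$.

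**Rounding.** Choose rationals $\omega_u\in[e^{by_u},(1+1/k)e^{by_u}]$ and define
$$\Phi(p)=\sum_u\omega_u\prod_{c\in A_u}(1-p_c).$$
Start from $p=bx$. The product for user $u$ is at most $e^{-by_u}$, so $\Phi(p)\le(1+1/k)n$.

Order the comments by nonincreasing score. Since $\sum_cp_c=j$ is an integer, a nonintegral $p$ has at least two fractional coordinates. Take the first two and shift mass between them until one becomes integral. Along this line $\Phi$ is a quadratic with nonpositive leading coefficient, so at one of the two endpoints it is no larger than before. Move to that endpoint and repeat. The process ends with a set of $j$ comments. Add the first comment outside this set, and call the result $S_0$. The users not represented by $S_0$ have total weight at most $(1+1/k)n$.

Let $I$ be an initial segment of the order, and let $a=b\sum_{c\in I}x_c$. The mass on $I$ can change only when $I$ has exactly one fractional coordinate. The first time this happens, $I$ already has $\lfloor a\rfloor$ coordinates equal to one. So the rounding selects at least $\lfloor a\rfloor$ members of $I$, and
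$$|S_0\cap I|\ge\min\{|I|,\lfloor a\rfloor+1\}\ge a.$$
Summation by parts gives $\sum_{c\in S_0}f(c)\ge b\sum_cf(c)x_c\ge(\beta-4/k)\mathrm{OPT}$.

**Repair.** While some comment has at least $\alpha n/k$ unrepresented approvers, add it. By Lemma 1, each addition removes unrepresented weight at least $n/(k\theta(b))$. There are therefore at most $(k+1)\theta(b)\le k\theta(b)+1$ additions. By (2), the resulting set has at most $bk+k\theta(b)+2\le k$ comments. It is $\alpha n/k$-justifying, and we pad it to size $k$. ∎

### A.2 Proof of Theorem 2

A *label cover* instance consists of a biregular bipartite graph on $L\cup R$, alphabets $\Sigma_L,\Sigma_R$, and a map $\pi_{lr}:\Sigma_L\to\Sigma_R$ for each edge $lr$. A labeling $a$ satisfies the edge if $\pi_{lr}(a_l)=a_r$. We use the following result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\kappa>0$, there are constant degrees and alphabet sizes for which it is NP-hard to distinguish instances where some labeling satisfies all edges (Yes) from instances where no labeling satisfies more than a $\kappa$ fraction (No).

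Taking disjoint copies, we may assume that $|L|$ exceeds any given constant. A *star* is a tuple $(r,l_1,\dots,l_h)$, where $r\in R$ and the $l_i$ are neighbors of $r$, with repetition allowed. In a uniformly random star, each $l_i$ is uniform on $L$, and the $l_i$ are independent given $r$.

**Lemma 2.** *In a No instance, assign to each $l\in L$ a list $\Lambda(l)\subseteq\Sigma_L$ of size at most $M$. For a random star, the projected lists $\pi_{l_ir}(\Lambda(l_i))$, $i\in[h]$, are pairwise disjoint with probability at least $1-h^2M^2\kappa$.*

*Proof.* Let $p$ be the probability that the first two projected lists meet. Label each $l$ by a random member of its list. Independently, label each $r$ by projecting a random member of a random neighbor's list. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $p/M^2$, so $p\le M^2\kappa$. A union bound over pairs finishes the proof. ∎

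The next lemma is a form of Feige's construction.

**Lemma 3.** *Let $\delta\in(0,1)$, and let $\kappa$ be sufficiently small in terms of $\delta$. In polynomial time one can construct a set $X$ and a family $\mathcal F$ of subsets, each of constant size $d=|X|/|L|$, such that:*

- *in the Yes case, $|L|$ members of $\mathcal F$ partition $X$;*
- *in the No case, for every $j$, any $j$ members leave at least an $e^{-j/|L|}-\delta$ fraction of $X$ uncovered.*

*For fixed $\kappa$, the constant $d$ can be made arbitrarily large.*

*Proof.* An element of $X$ is a star together with a function $z:\Sigma_R\to[h]$. For $l\in L$ and $a\in\Sigma_L$, the set $F_{l,a}$ contains the element if, for some $i$, both $l_i=l$ and $z(\pi_{lr}(a))=i$. For a random element, these $h$ events are disjoint and each has probability $1/(h|L|)$. Thus $|F_{l,a}|=|X|/|L|$, which is constant.

Given a satisfying labeling $a$, an element belongs to $F_{l_i,a_{l_i}}$ for $i=z(a_r)$. So the $|L|$ sets $F_{l,a_l}$ cover $X$, and by their sizes they partition it.

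In the No case, put $\lambda=j/|L|$. We may assume $\lambda\le\lambda_0=\ln(1/\delta)$, since otherwise there is nothing to prove. Let $\Lambda(l)$ contain the labels $a$ for which $F_{l,a}$ is chosen. These lists have average size $\lambda$. Apply Lemma 2 after emptying the lists longer than $M$, and use Markov's inequality for the long lists. This shows that the original projected lists of a random star are pairwise disjoint, except with probability at most $h\lambda_0/M+h^2M^2\kappa$.

When they are disjoint, a random $z$ gives an uncovered element with probability at least $(1-1/h)^{\sum_i|\Lambda(l_i)|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/h)^{h\lambda}-h\lambda_0/M-h^2M^2\kappa.$$
Choose $h$ so that the first term is at least $e^{-\lambda}-\delta/3$ on $[0,\lambda_0]$. Then choose $M$, and then $\kappa$, so that each subtracted term is at most $\delta/3$. Finally, replacing each element by the same number of copies increases $d$ and preserves both cases. ∎

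Given a coloring with colors in $[Q]$, call a $B$-tuple *balanced* if, for every $i\in[Q]$, at least $(i/Q-\delta)B$ of its entries have color at most $i$. The next lemma is in the spirit of Guruswami and Lee (2018). Its proof is short because $B$ may depend on the alphabets.

**Lemma 4.** *Let $\delta\in(0,1)$ and $Q\in\mathbb N$, and let $\kappa$ be sufficiently small in terms of $\delta$ and $Q$. Put $Y=L\times[Q]^{\Sigma_L}$. For every sufficiently large constant $B$, one can construct $\mathcal E\subseteq Y^B$ in polynomial time such that:*

- *in the Yes case, some coloring of $Y$ with $Q$ equal color classes makes every tuple in $\mathcal E$ balanced;*
- *in the No case, every $Y'\subseteq Y$ with $|Y'|\ge\delta|Y|$ contains all entries of some tuple in $\mathcal E$.*

*Proof.* A label $a_l$ gives the point $(l,z)$ the color $z(a_l)$. Call a labeling of the neighbors of $r$ *consistent* if all its labels have the same projection to $r$. Put a tuple in $\mathcal E$ if, for some $r$, the first coordinates of all its entries are neighbors of $r$, and it is balanced under every consistent labeling of those neighbors. This can be checked in polynomial time. In the Yes case, a satisfying labeling provides the required coloring.

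In the No case, let $Y'_l=\{z:(l,z)\in Y'\}$. Call $l$ *heavy* if $Y'_l$ has density at least $\delta/2$. At least a $\delta/2$ fraction of $L$ is heavy. For heavy $l$, let $\Lambda(l)$ contain the labels $a$ such that, for some $i$,
$$\Pr_{z\in Y'_l}[z(a)\le i]<i/Q-\delta/3. \tag{3}$$
Other vertices receive empty lists.

Suppose that $M_i\ge1$ labels satisfy (3) for a fixed $i$. For a uniform $z\in[Q]^{\Sigma_L}$, the fraction of these labels with $z(a)\le i$ has mean $i/Q$ and variance at most $1/(4M_i)$. Conditioning on $Y'_l$ lowers its mean by more than $\delta/3$. Hence $(\delta/2)(\delta/3)^2\le1/(4M_i)$. Summing over $i$ gives $|\Lambda(l)|\le M:=5Q/\delta^3$.

Set $h=\lceil3/\delta\rceil$. By Jensen's inequality, all $l_j$ in a random star are heavy with probability at least $(\delta/2)^h$. If $h^2M^2\kappa<(\delta/2)^h$, Lemma 2 gives such a star whose projected lists are pairwise disjoint. Let $\nu$ be the distribution of $(l_j,z)$, where $j$ is uniform in $[h]$ and $z$ is uniform in $Y'_{l_j}$.

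Under any consistent labeling, at most one index $j$ has $a_{l_j}\in\Lambda(l_j)$. Therefore, for every $i$,
$$\nu(\text{color}\le i)\ge i/Q-\delta/3-1/h\ge i/Q-2\delta/3.$$
The support of $\nu$ lies in $Y'$ and has at most $hQ^{|\Sigma_L|}$ points. Take a $B$-tuple from this support in which each point $v$ occurs at least $\lfloor B\nu(v)\rfloor$ times. If $B\ge3hQ^{|\Sigma_L|}/\delta$, this tuple is balanced under every consistent labeling, so it belongs to $\mathcal E$. ∎

*Proof of Theorem 2.* Put $y_0=1-1/\alpha$. Fix a rational $\zeta$ with $0<\zeta<\min\{\varepsilon/4,1/(2\alpha)\}$, and set
$$\delta=\zeta/40,\qquad Q=\lceil1/\delta\rceil,\qquad P=\lceil Q(y_0+\zeta)\rceil,\qquad y=P/Q.$$
Then $y_0+\zeta\le y\le y_0+2\zeta<1$. Apply Lemmas 3 and 4 to the same label cover instance, with
$$k=y|L||Y|,\qquad q=\frac{|X||Y|}{k}=\frac dy,\qquad B=\lceil\alpha q\rceil+1.$$
Here $k$ is an integer because $Q$ divides $|Y|$. Choose the constant $d$ large enough that Lemma 4 applies to $B$ and that $B\le(\alpha+\delta)q$.

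**Construction.** The users are the pairs in $X\times Y$, together with $\lceil B/\varepsilon\rceil$ *fans*. The fans play the role of the dummy voters of Elkind et al. (2022). There are two kinds of comments.

- For each $F\in\mathcal F$ and $v\in Y$, a high comment $(F,v)$ is approved by $F\times\{v\}$ and by all fans.
- For each $B$-tuple of distinct users in $X\times Y$ whose second coordinates form a tuple in $\mathcal E$, a low comment is approved by exactly those users.

Since $B$ is constant, the construction takes polynomial time. Taking $|L|$ large, we have $\delta|X|\ge B$ and $q\le n/k\le B/\alpha$.

High comments have engagement $d+\lceil B/\varepsilon\rceil$, and low comments have engagement $B$. If the two groups are the fans and the remaining users, high comments have equal positive diverse approval, and low comments have none. The classifier assigns $1$ to high comments and $0$ to low comments. All three scores thus have the stated form.

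**Yes case.** List the points $v$ of color at most $P$ in nondecreasing order of color. For each in turn, list the comments $(F,v)$ with $F$ in the partition of $X$. This is a ranking of $k$ high comments.

Consider its prefix of length $t=\rho k\ge1$. It represents all fans, so a high comment has at most $d<n/t$ unrepresented approvers. It also represents $X\times\{v\}$ whenever $v$ has color at most $\lfloor\rho P\rfloor$. By balance, a low comment has at most $(1-\rho y+2\delta)B$ unrepresented approvers. Since $n/t\ge q/\rho$, it suffices to show that the left side below is less than $1$:
$$\rho(1-\rho y+2\delta)(\alpha+\delta)\le\alpha\rho(1-\rho y_0)-\alpha\rho^2\zeta+4\alpha\delta.$$
We have
$$1-\alpha\rho(1-\rho y_0)=(1-\rho)\bigl(1-(\alpha-1)\rho\bigr),$$
which is nonnegative if $\rho=1$ or $\alpha\le2$. Moreover, $\rho^2\zeta>4\delta$ for $\rho\ge1/3$. This proves JR at $t=k$ for every $\alpha$, and at all $t\ge k/3$ when $\alpha\le2$. If $\alpha\le2$ and $t<k/3$, then $B\le3q<n/t$, so JR holds there too.

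**No case.** Let $S$ be a set of $k$ comments that satisfies $\alpha$-JR and contains $xk$ high comments. Let $j_v$ count those with second coordinate $v$. The average of $j_v/|L|$ over $Y$ is $xy$. By Lemma 3 and Jensen's inequality, the high comments leave at least an $e^{-xy}-\delta$ fraction of $X\times Y$ unrepresented. The low comments represent at most a $(1-x)B/q\le\alpha(1-x)+\delta$ fraction.

Suppose that at least a $2\delta$ fraction of $X\times Y$ is unrepresented by $S$. Let $Y'$ contain the points $v$ for which at least $\delta|X|$ users in $X\times\{v\}$ are unrepresented. Then $|Y'|\ge\delta|Y|$, so $Y'$ contains the entries of a tuple in $\mathcal E$. As $\delta|X|\ge B$, we can choose distinct unrepresented users with these second coordinates. These $B\ge\alpha n/k$ users approve a common low comment, contradicting $\alpha$-JR.

Hence $e^{-xy}<\alpha(1-x)+4\delta$. Since $e^{-xy}\ge e^{-xy_0}-2\zeta=\alpha\theta(x)-2\zeta$, we obtain $x+\theta(x)<1+3\zeta$. The derivative bound gives $x<\beta+4\zeta<\beta+\varepsilon$. ∎

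*Remark.* A set violates EJR+ (Brill and Peters, 2023) if, for some $\ell\in[k]$, an unselected comment has at least $\ell n/k$ approvers who each approve fewer than $\ell$ selected comments. In the Yes solution, fans approve all $k$ selected comments. If $\alpha<2$, choose $\zeta$ so that $\alpha+\delta<2$. Every comment then has fewer than $2n/k$ other approvers. Only $\ell=1$ matters, so the solution satisfies EJR+.

### A.3 Proof of Proposition 1

A comment with gain $g_i>0$ belongs to $J(T_j)$ only if $T_j\ge n/g_i$. Its contribution to the sum is therefore at most $(g_i/n)(1+\frac12+\frac14+\cdots)=2g_i/n$. Comments with gain zero contribute nothing, and the gains sum to at most $n$. ∎

### A.4 Proof of Theorem 3

A *request* $(c,t)$, with $t\le k$, demands that $c$ appear in the first $t$ positions. A comment is *due by $t$* if it has a request with deadline at most $t$. The algorithm creates requests that guarantee $\alpha$-JR and schedules them with the following lemma.

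**Lemma 5.** *Let $\prec$ be a total order on the comments. Suppose that at most $t$ comments are due by $t$, for each $t\in[k]$. One can efficiently find a ranking $\sigma$ that meets all requests and satisfies*
$$|\sigma[t]\cap H|\ge\min\Bigl\{|H|,\ \min_{t\le t'\le k}\bigl(t'-M_H(t')\bigr)\Bigr\}$$
*for every $t\in[k]$ and every final segment $H$ of $\prec$. Here $M_H(t')$ counts the comments outside $H$ that are due by $t'$.*

*Proof.* Fill positions $m,m-1,\dots,1$. At position $p$, place the $\prec$-least remaining comment that is not due by $p-1$. Such a comment exists, because $p$ comments remain and at most $p-1$ are due by $p-1$. Keep the first $k$ positions.

If $H\not\subseteq\sigma[t]$, let $p>t$ be the first later position in the full list that holds a member of $H$. Every comment outside $H$ in an earlier position was passed over at $p$, so it is due by $t'=\min\{p-1,k\}$. Thus the first $p-1$ positions contain at least $t'-M_H(t')$ members of $H$. By the choice of $p$, all of them lie in $\sigma[t]$. ∎

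*Proof of Theorem 3.* We may assume $\varepsilon<1$.

**Constants.** Choose rationals $b\in(0,\beta)$ and $\eta>0$ such that, with $Z_0=1-b-2\eta$ and $\mu=Z_0/(1-b)$,
$$Z_0\ge\theta(b)+\eta,\qquad\mu b^{1-s}\ge\beta^{1-s}-\varepsilon/3.$$
This is possible by taking $b$ close to $\beta$ and then $\eta$ small. Choose an integer $T_0$ such that
$$\sum_{t\ge T_0}e^{-\eta^2t/4}\le\eta/2,\qquad r:=b(b+1/T_0)^{-s}\ge b^{1-s}-\varepsilon/3.$$
Note that $\mu,r\le1$. Let $C=\lceil3/\min\{\eta,b\}\rceil$ and $T_j=C^jT_0$. Choose an integer $\ell$ with
$$3/\ell\le\min\{\varepsilon/3,\ (\alpha-1)/C,\ 1/C\}.$$
If $k\le T_\ell$, solve the problem by enumeration. Assume from now on that $k>T_\ell$.

The algorithm returns the best of several feasible rankings, one of which is the greedy ranking. So we may assume $\mathrm{OPT}>0$. Let $\sigma^*$ be an optimal ranking.

**Step 1: The first positions.** Let $v_j$ be the fraction of $\mathrm{OPT}$ that $\sigma^*$ earns in positions $(T_{j-1},T_j]$. By Proposition 1, some $j\in[\ell]$ satisfies $v_j+|J(T_j)|/T_j\le3/\ell$. Put $h_0=T_{j-1}$ and $T=T_j$. Then $v_j\le\varepsilon/3$ and
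$$|J(T)|\le\min\{\alpha-1,1\}\,h_0. \tag{4}$$
Let $h$ be a checkpoint in $[h_0,2h_0]$ if there is one, and let $h=h_0$ otherwise. Call $\sigma^*_1,\dots,\sigma^*_h$ the *head*.

The algorithm tries every $j$ satisfying (4) and every possible head for which the linear program in Step 2 is feasible. There are polynomially many choices. The feasibility and running time arguments below apply to all of them. Only the final comparison with $\mathrm{OPT}$ needs the correct choice.

Create the requests $(\sigma^*_t,t)$ for $t\le h$, and $(c,h+|J(T)|)$ for $c\in J(T)$. There are at most $3h_0\le\min\{\eta,b\}T$ of these. They ensure $\alpha$-JR at every checkpoint $t\le T$:

- If $t\le h$, the prefix lies in the head, which satisfies JR at its checkpoints.
- If $h<t<h+|J(T)|$, then $h$ is itself a checkpoint, since otherwise $t\in[h_0,2h_0]$. The head is therefore $n/h$-justifying, and $n/h<\alpha n/t$ by (4).
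- If $t\ge h+|J(T)|$, the prefix contains $J(T)$, which is $n/T$-justifying.

**Step 2: Relaxation.** Use variables $x_{ct}\ge0$ and $y_{ut}\in[0,1]$, and fix $x_{\sigma^*_t,t}=1$ for $t\le h$. Maximize $\sum_{t>T}w_t\sum_cf(c)x_{ct}$ subject to
$$\sum_cx_{ct}=1\ \ \forall t,\qquad\sum_tx_{ct}\le1\ \ \forall c,\qquad y_{ut}\le\sum_{t'\le t}\sum_{c\in A_u}x_{ct'}\ \ \forall u,t,$$
$$\sum_{u\in N_c}(1-y_{ut})\le\lceil n/t\rceil-1\qquad\forall c,\ \forall t\in D.$$
For integral rankings, these constraints express JR on $D$. In particular, they force the head to satisfy JR at its checkpoints. The last right side is less than $n/t$, so Lemma 1 applies.

We may raise each $y_{ut}$ to $\min\{1,\sum_{t'\le t}\sum_{c\in A_u}x_{ct'}\}$, and we put $y_{u0}=0$. Write $\mathrm{LP}$ for the optimal value and $V_{\rm head}$ for the value of the head. For the correct choice, $\sigma^*$ is feasible, so
$$V_{\rm head}+\mathrm{LP}\ge(1-\varepsilon/3)\,\mathrm{OPT}. \tag{5}$$

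**Step 3: Sampling and repair.** Each comment independently draws $\tau_c\in[k]\cup\{\infty\}$, with $\Pr[\tau_c=t]=bx_{ct}$ for $t\in[k]$. If $\tau_c$ is finite, create the request $(c,\max\{\tau_c,T\})$.

Then process the checkpoints $t>T$ in increasing order. Call a user *open* if she approves no comment with $\tau_c\le t$ and no repair chosen so far. While some comment has at least $\alpha n/t$ open approvers, choose the first such comment $c$ as a *repair*, create the request $(c,t)$, and *charge* those users at time $t$. Any ranking that meets all requests now satisfies $\alpha$-JR on $D$.

Let $t_1,t_2,\dots$ be the deadlines of the repairs, and let $Z=\sum_i1/t_i$. We claim that $\mathbb EZ\le\theta(b)$. Define
$$\Gamma_u(t)=e^{by_{ut}}\,\mathbf 1[\tau_c>t\text{ for all }c\in A_u],$$
and reveal at time $t$ which comments have $\tau_c=t$. Given the past, the comments not yet revealed appear at time $t$ independently, each with probability at least $bx_{ct}$. So if no comment in $A_u$ has appeared before $t$, the probability that none appears at $t$ is at most
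$$\exp\Bigl(-b\sum_{c\in A_u}x_{ct}\Bigr)\le e^{-b(y_{ut}-y_{u,t-1})}.$$
Thus $\Gamma_u$ is a nonnegative supermartingale with $\Gamma_u(0)=1$.

Stop $\Gamma_u$ when $u$ is charged, or at time $k$ if she never is. This is a bounded stopping time, so the stopped values have expected sum at most $n$. Each user is charged at most once. By Lemma 1, the users charged for repair $i$ contribute at least $n/(t_i\theta(b))$ to the sum. This proves the claim. By Markov's inequality,
$$Z\le Z_0 \tag{6}$$
holds with probability at least $1-\theta(b)/Z_0\ge\eta$.

Let $\prec$ list the head comments first and the other comments by nondecreasing score. We also want, for all $t\in[T,k]$ and all initial segments $I$ of $\prec$,
$$|\{c\in I:\tau_c\le t\}|\le b\sum_{c\in I}\sum_{t'\le t}x_{ct'}+\eta t. \tag{7}$$
For fixed $t$, the indicators of $\tau_c\le t$ are independent, and their means sum to at most $t$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{(\eta/2)(X-p)}\le e^{p\eta^2/4}$. Doob's maximal inequality along $\prec$ therefore bounds the probability that (7) fails for some $I$ by $e^{-\eta^2t/2}e^{\eta^2t/4}=e^{-\eta^2t/4}$.

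Summing over $t$, conditions (6) and (7) hold together with probability at least $\eta/2$. Both can be checked efficiently, and we repeat Step 3 until they hold.

**Step 4: Scheduling.** Let $H$ be a final segment of $\prec$ containing no head comment, and define
$$\xi(t)=\sum_{T<t'\le t}\ \sum_{c\in H}x_{ct'}.$$
Extend $\xi$ linearly between integers, and by the constant $\xi(k)$ on $[k,\infty]$. It is nondecreasing and $1$-Lipschitz, vanishes on $[0,T]$, and is at most $|H|$.

For $t<T$, only the requests of Step 1 can be due, so $M_H(t)\le\min\{t,bT\}$. That is,
$$t-M_H(t)\ge(t-bT)_+. \tag{8}$$
For $t\ge T$, let $R(t)$ count the repairs with $t_i\le t$. Step 1 contributes at most $\eta t$ to $M_H(t)$. By (7), sampling contributes at most $b(t-\xi(t))+\eta t$. Hence
$$t-M_H(t)\ge Z_0t-R(t)+b\xi(t). \tag{9}$$
By (6), $R(t)\le tZ\le tZ_0$. Taking $H=\emptyset$ in (8) and (9) shows that at most $t$ comments are due by each $t$. Let $\sigma$ be the ranking given by Lemma 5. It satisfies $\alpha$-JR on $D$ and begins with the head.

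**Step 5: The value of the ranking.** We write the repair counts as an average of cases in which all repairs share one deadline. With the requests now fixed, define an auxiliary random variable $K$. For each repair $i$, set $K=t_i$ with probability $1/(Z_0t_i)$. With the remaining probability, which is nonnegative by (6), set $K=\infty$. Let $K_t=K$ if $K\le t$, and $K_t=0$ otherwise. Then $R(t)=Z_0\,\mathbb EK_t$. Since $Z_0=\mu(1-b)$ and $\mu\le1$, inequality (9) gives
$$t-M_H(t)\ge\mu\,\mathbb E\bigl[(1-b)(t-K_t)+b\xi(t)\bigr]\qquad(t\ge T). \tag{10}$$

Define
$$\psi_K(t)=b\,\xi(\min\{t/b,K\})+\bigl(\xi(t)-\xi(K)\bigr)_+.$$
This function is nondecreasing and at most $\xi(k)\le|H|$. The Lipschitz property shows that it is at most the bracket in (10):

- If $t<K$, then $\psi_K(t)\le b\xi(t/b)\le b\xi(t)+(1-b)t$.
- If $t\ge K$, then $\psi_K(t)=b\xi(t)+(1-b)(\xi(t)-\xi(K))\le b\xi(t)+(1-b)(t-K)$.

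For $t<T$ we have $t<K$, and $\psi_K(t)\le b\xi(t/b)\le(t-bT)_+$. So (8) and (10) give $t-M_H(t)\ge\mu\,\mathbb E\psi_K(t)$ for all $t\in[k]$. By monotonicity and Lemma 5,
$$|\sigma[t]\cap H|\ge\mu\,\mathbb E\psi_K(t)\qquad\text{for all }t\in[k].$$
The weights are nonincreasing and $\psi_K(0)=0$, so summation by parts yields
$$\sum_{t=1}^kw_t\mathbf 1[\sigma_t\in H]\ge\mu\,\mathbb E\sum_{t=1}^kw_t\bigl(\psi_K(t)-\psi_K(t-1)\bigr). \tag{11}$$

The measure $d\psi_K$ arises from $d\xi$ by moving the mass at each $p\le K$ to $bp$ and multiplying it by $b$. Mass beyond $K$ is unchanged. With $K'=\min\{K,k\}$, the sum inside the expectation in (11) therefore equals
$$\int_T^{K'}b\,w_{\lceil bp\rceil}\,d\xi(p)+\int_{K'}^kw_{\lceil p\rceil}\,d\xi(p).$$
For $p\ge T$, we have $\lceil bp\rceil\le\lceil p\rceil$ and $\lceil bp\rceil\le(b+1/T_0)\lceil p\rceil$. Because the weights are $s$-decaying, $b\,w_{\lceil bp\rceil}\ge r\,w_{\lceil p\rceil}$. As $r\le1$, we conclude that
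$$\sum_{t=1}^kw_t\mathbf 1[\sigma_t\in H]\ge\mu r\sum_{t>T}w_t\sum_{c\in H}x_{ct}.$$

Apply this with $H$ equal to the set of comments outside the head whose score is at least $\lambda$, and integrate over $\lambda>0$. Head comments have no fractional mass after position $h$, so the result is $V(\sigma)-V_{\rm head}\ge\mu r\,\mathrm{LP}$. By (5) and the choice of constants,
$$V(\sigma)\ge\mu r(1-\varepsilon/3)\,\mathrm{OPT}\ge(\beta^{1-s}-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

### A.5 Proof of Corollary 1

The weights $t^{-s}$ are $\min\{s,1\}$-decaying, and DCG weights are $0$-decaying. Theorem 3 therefore gives the upper bounds on the price. No ratio exceeds $1$, as instances with equal positive scores show. This settles $s\ge1$.

For the remaining lower bounds, apply Theorem 2 with $\varepsilon<1-\beta$, and scale the score of a high comment to $1$. Write $W(x)=\sum_{t\le x}w_t$. In the Yes case, $\mathrm{OPT}=W(k)$ under either hypothesis on $D$ and $\alpha$. In the No case, since $k\in D$, every ranking that satisfies $\alpha$-JR on $D$ has value at most
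$$W((\beta+\varepsilon)k)+\varepsilon W(k).$$
As $k\to\infty$, the ratio $W(xk)/W(k)$ tends to $x^{1-s}$ for the weights $t^{-s}$ with $s<1$, and to $x$ for DCG weights. Taking $\varepsilon$ small and $k$ large, any algorithm with a constant ratio above $\beta^{1-s}$ (respectively $\beta$) would distinguish the two cases. Its output can be checked in polynomial time, so truncating its running time gives $\mathrm{NP}=\mathrm{RP}$. ∎
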